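\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mlo}{\underline{m}}
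\newcommand{\mhi}{\overline{m}}

\begin{document}

\title[Exact exponents for covariance matrices]{The exact exponent in strong approximations for covariance matrices of long-memory vector time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a high-dimensional linear time series with coefficients of order $j^{-3/4-\theta/2}$, $0<\theta<1/2$, and innovations with $4+\delta$ moments. Bilinear forms in its cumulated sample covariance matrix are known to stay within $C_nt^{1/2-\lambda}$ of a Brownian motion, almost surely, for some $\lambda>0$. We determine the supremum of the admissible $\lambda$. For time-invariant second and fourth moments and a positive long-run variance it equals $\min\{\delta/(8+2\delta),\,2\theta/(1+2\theta)\}$. If the third moments vanish, it equals $\min\{\delta/(8+2\delta),\,4\theta/(1+4\theta)\}$. Both memory exponents exceed the exponent $\theta$ of the martingale approximation, and the matching lower bounds hold for fractionally integrated noise. The constant $C_n$ obeys a tail bound that is free of the dimension. The results extend to vector innovations, dense projections, the trace, and finitely many forms at once.

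\smallskip\noindent
Keywords: Brownian motion, change-points, long memory, quadratic form, skewness, Stein's method, strong approximation.
\end{abstract}

\maketitle

\section{Introduction}

When a time series has many coordinates, its second order structure is usually examined through a few scalar summaries of the sample covariance matrix, such as the variance of a portfolio, the covariance of two projections or the trace. Sequential tests and change-point procedures need the joint law of such a summary over all sample sizes. A coupling with a Brownian motion describes that law, and the error of the coupling decides how fine a time resolution a procedure may use.

For linear processes with coefficients of order $j^{-3/4-\theta/2}$, a class that contains long-range dependent series, \citet{K95} constructed such a coupling for sample cross-covariances. \citet[Theorem~4.1]{SvS17} treated the centered partial sums $D_{nt}$ of a bilinear form with $\ell_1$-bounded weights in arbitrary dimension $d_n$. They obtained
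\begin{equation}\label{old}
 |D_{nt}-\alpha_nB_n(t)|\le C_nt^{1/2-\lambda}\qquad\text{for all }t>0,\text{ a.s.}
\end{equation}
Both papers approximate by a martingale and then apply a theorem of \citet{P86}. In \eqref{old} the exponent $\lambda>0$ is unspecified and $C_n$ is not controlled. Steland and von Sachs assume that $C_nn^{-\lambda}\to0$ and conjecture that one constant serves all $n$. Their approach was extended to many forms and to multivariate innovations by \citet{SvS18} and \citet{BS21}. Decay slower than $j^{-3/4}$ leads to non-Gaussian limits, see \citet{HK08}.

Explicit rates are known under short memory. Put $p=2+\delta/2$, the number of moments of the summands. The benchmark is the error $o(t^{1/p})$ of \citet{KMT76} for independent summands. It was reached for dependent sequences by \citet{BLW14}, and nonstationary versions are due to \citet{KW20} and \citet{BKW24}. For projected covariance matrices \citet{MS22} give dimension-free bounds with $\lambda<1/6$. Recently \citet{LW26} found the sharp decay exponent of the physical dependence measure for the error $o(t^{1/p})$. All these results need a summable dependence measure. In our setting it is of order $j^{-3/4-\theta/2}$ and need not be summable. \citet{ZKW26} allow this range for Gaussian series, but they approximate the law of the largest entry of the estimation error at one sample size.

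The present paper finds the best exponent in \eqref{old} for non-degenerate forms. Under time-invariant moments, the supremum of the admissible $\lambda$ is
\[
 \min\Big\{\frac12-\frac1p,\ \frac{2\theta}{1+2\theta}\Big\}\ \text{ in general,}\qquad
 \min\Big\{\frac12-\frac1p,\ \frac{4\theta}{1+4\theta}\Big\}\ \text{ if the third moments vanish.}
\]
The martingale approximation has an $L_2$ error of order $t^{1/2-\theta}$, and both memory exponents are larger than $\theta$. The skewness of the innovations does not enter the limit law, yet it changes the power of $t$ in the error. We also prove the conjecture on $C_n$ when the $\alpha_n$ are bounded away from zero. Whether the supremum itself is admissible is left open.

The closest precedent for the gain over $\theta$ is the analysis by \citet{LW26} of the partial sums of a short-memory \emph{linear} process with nonsingular long-run covariance. They correct large errors in Haar coordinates at a cost measured in total variation, and they derive lower bounds from quadratic variations over blocks. Both devices appear below. Their threshold $(p-2)/(2p+4)$ is also the value of $\theta$ at which the two terms of our first minimum agree. They show that the gain fails for general nonlinear sequences. Here it is established for a quadratic statistic with non-summable dependence.

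The proof combines dyadic coordinates, as in \citet{KMT76}, with a Stein coupling in the sense of \citet{CR10}. Stein's method was brought to strong approximation by \citet{C12}. Transport bounds along a Gaussian interpolation were developed by \citet{LNP15}, \citet{B20} and \citet{FK23}. We arrange the interpolation so that each error term is charged to the coordinate that is cheapest to move.

Section~\ref{sec:stat} introduces the statistics and Section~\ref{sec:model} the model. The approximation theorems and the lower bounds are stated in Section~\ref{sec:asy}. Section~\ref{sec:app} gives applications, and the appendix contains the proofs.

\section{Projections and quadratic statistics of high-dimensional time series}\label{sec:stat}

Let $\bY_i$, $i\in\Z$, be a centered time series in $\R^d$ and let $\widehat{\boldsymbol\Sigma}_k=k^{-1}\sum_{i=1}^k\bY_i\bY_i'$. For a symmetric matrix $\bW$ put
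\begin{equation}\label{defD}
 \xi_i=\bY_i'\bW\bY_i-E(\bY_i'\bW\bY_i),\qquad D_t=\sum_{1\le i\le t}\xi_i,\quad t\ge0 .
\end{equation}
The choice $\bW=(\bv\bw'+\bw\bv')/2$ gives $D_k=k\,\bv'(\widehat{\boldsymbol\Sigma}_k-E\widehat{\boldsymbol\Sigma}_k)\bw$, the statistic in \eqref{old}. A multiple of the identity gives the trace. The dimension, the matrix $\bW$ and the law of the series may all depend on an index $n$. Since our bounds are uniform, we display $n$ only where it is needed.

We write $\br{u}=1+|u|$. The symbols $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ denote the Euclidean, Frobenius and $L_q$ norms, and a dot denotes the scalar product. By $a\ll b$ we mean $a\le Cb$ with $C$ depending only on the parameters $K,\delta,\theta,\eta,\lambda$ below.

\section{A framework for long-memory vector time series}\label{sec:model}

\subsection{Model and assumptions}
Let
\begin{equation}\label{model}
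 \bY_i=\sum_{j\ge0}\bA_j\epsilon_{i-j},
\end{equation}
where the $\bA_j$ are square summable $d\times r$ matrices and $r\in\N$ is arbitrary. Put $\bA_j=0$ for $j<0$. We index the coordinates of the innovations by $x=(t,l)\in\Z\times\{1,\dots,r\}$ and write $t(x)=t$. Fix $K\ge1$, $\delta>0$, $0<\theta<1/2$ and $\beta=3/4+\theta/2$.

\medskip\noindent\textbf{Assumption (M).} The $\epsilon_x$ are independent and centered, and $E|\epsilon_x|^{4+\delta}\le K$.

\medskip\noindent\textbf{Assumption (A).} $\|\bA_j'\bW\bA_k\|_F\le K\br{j}^{-\beta}\br{k}^{-\beta}$ for all $j,k\ge0$.

\medskip\noindent\textbf{Assumption (B$_\eta$).} There is $\alpha\ge1/K$ such that
\begin{equation}\label{B}
 |\Var(D_{k+m}-D_k)-\alpha^2m|\le Km^{1-\eta},\qquad k\ge0,\ m\ge1 .
\end{equation}

For a bilinear form, (A) holds if $\bv,\bw$ are bounded in $\ell_1$ and the rows of $\bA_j$ have norm $O(\br{j}^{-\beta})$ uniformly. With $r=1$ this is the setting of \citet{SvS17}, with the same $\theta$. Assumption (A) also holds if $\|\bW\|_F$ is bounded and $\bA_j$ has operator norm $O(\br{j}^{-\beta})$.

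A bound of the type \eqref{B} is used by \citet[Lemma~3.1]{SvS17} as well. We list it as an assumption because (M) alone lets the variances alternate between two values on ever longer stretches, and then no Brownian motion with constant speed can approximate $D_t$. For time-invariant moments it is automatic, by the next lemma.

\subsection{Preparatory estimates}
Put $z_{xy}=\epsilon_x\epsilon_y-E\epsilon_x\epsilon_y$ and $\Gamma_{ij}=\Cov(\xi_i,\xi_j)$. Let $I\subset\N$ be an interval with $m$ points and right end $N_I$. Let $h$ vanish outside $I$ and satisfy $|h|\le m^{-1/2}$. Then
\begin{equation}\label{defQ}
 \sum_ih(i)\xi_i=\sum_{x,y}Q(x,y)z_{xy},\qquad Q[t,s]=\sum_ih(i)\bA_{i-t}'\bW\bA_{i-s},
\end{equation}
where $Q[t,s]$ is the $r\times r$ block of the symmetric kernel $Q$ at the times $t,s$. Define
\[
 u_I(t)=\br{(t-N_I)/m}^{-\beta},\qquad \rho_I=m^{-1/2}u_I,\qquad g_m(k)=(\br{k}\wedge m)^{-1/2-\theta}.
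\]

\begin{lemma}\label{prep}
Assume (M) and (A).

(a) We have $|\Gamma_{ij}|\ll\br{i-j}^{-1-2\theta}$. If $E\epsilon_{(t,l)}^2$ and $E\epsilon_{(t,l)}^4$ do not depend on $t$, then \eqref{B} holds with $\eta=2\theta$ and $\alpha^2=\sum_j\Gamma_{0j}$, after enlarging $K$.

(b) We have $\|Q[t,s]\|_F\ll\rho_I(t)u_I(s)g_m(t-s)$. If $|t-N_I|>2m$, the last factor can be replaced by $m^{-1/2-\theta}$.
\end{lemma}

\section{Asymptotics}\label{sec:asy}

As usual, the probability space may be extended to carry a Brownian motion. Define
\[
 \lambda^*(\delta,\eta)=\min\Big\{\frac{\delta}{8+2\delta},\ \frac{2\eta}{1+2\eta}\Big\}.
\]

\begin{theorem}\label{main}
Assume (M), (A) and (B$_\eta$), where either
\begin{itemize}
\item[(i)] $0<\eta\le\theta$, or
\item[(ii)] $0<\eta\le2\theta$ and $E\epsilon_x^3=0$ for all $x$.
\end{itemize}
Let $0<\lambda<\lambda^*(\delta,\eta)$. Then there are a standard Brownian motion $B$ and a random variable $\cC$ such that
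\begin{equation}\label{eq:main}
 |D_t-\alpha B(t)|\le\cC\,t^{1/2-\lambda}\quad\text{for all }t>0,\text{ a.s.},\qquad E\,\cC^{\nu}\le K' .
\end{equation}
The constants $\nu,K'\in(0,\infty)$ depend only on $K,\delta,\theta,\eta,\lambda$.
\end{theorem}

For time-invariant moments and $\alpha>0$, Lemma~\ref{prep} allows $\eta=\theta$ in (i) and $\eta=2\theta$ in (ii). These are the exponents announced in the introduction. In case (ii) with $\theta\ge1/4$, long memory does not affect the exponent at all. The same rate holds jointly for several forms.

\begin{theorem}\label{multi}
Assume (M), and (i) or (ii). Let $\bD_t\in\R^L$ collect the statistics \eqref{defD} of matrices $\bW_1,\dots,\bW_L$ that satisfy (A). Suppose that $\|\Cov(\bD_{k+m}-\bD_k)-m\bV\|_F\le Km^{1-\eta}$ for all $k,m$, where all eigenvalues of $\bV$ are at least $K^{-2}$. Then, for $0<\lambda<\lambda^*(\delta,\eta)$, assertion \eqref{eq:main} holds for $\bD_t-\bV^{1/2}\mathbf B(t)$ with a standard Brownian motion $\mathbf B$ in $\R^L$. The constants now also depend on $L$.
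\end{theorem}

For a sequence of models no condition on the growth of $C_n$ or of $d_n$ is needed. As in \eqref{old}, each model is replaced by a version with the same law.

\begin{corollary}\label{cor}
Let the processes $D_{nt}$, $n\ge1$, satisfy the assumptions of Theorem~\ref{main} with the same $K,\delta,\theta,\eta,\lambda$. Then one probability space carries versions of them, Brownian motions $B_n$ and a finite random variable $\cC$ such that \eqref{old} holds with $C_n=\cC$ for all $n$. In particular, with $\bar B_n(t)=n^{-1/2}B_n(nt)$,
\[
 \sup_{0\le t\le1}|n^{-1/2}D_{n,nt}-\alpha_n\bar B_n(t)|\le\cC n^{-\lambda}\qquad\text{for all }n,\text{ a.s.}
\]
\end{corollary}

The next result shows that Theorem~\ref{main} fails for $\lambda>\lambda^*(\delta,\theta)$ in case (i), and for $\lambda>\lambda^*(\delta,2\theta)$ in case (ii), already for scalar series.

\begin{theorem}\label{lower}
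Let $d=r=1$ and $\bW=1$. Let the $\epsilon_t$ be i.i.d.\ with mean zero and variance one, and let $\alpha^2=\sum_j\Gamma_{0j}$.

(a) Suppose that $E\epsilon_0^{12}<\infty$ and that $\br{j}^{\beta}\bA_j$, $j\ge0$, lies between two positive constants. Put $\eta=\theta$ if $E\epsilon_0^3\ne0$ and $\eta=2\theta$ otherwise, and suppose that $\eta<1/2$. Then $\alpha>0$, and for every sequence $r_N=o(N^{1/2-2\eta/(1+2\eta)})$
\[
 P\Big(\max_{k\le N}|D_k-\alpha B(k)|\le r_N\Big)\to0
\]
under every coupling with a standard Brownian motion, even one that depends on $N$.

(b) Suppose that $\bY_i=\epsilon_i$ is symmetric, with a moment of order $4+\delta$ and none of higher order. Then for $0<\gamma<2/(4+\delta)$ we have $\limsup_kk^{-\gamma}|D_k-\alpha B(k)|=\infty$ a.s.\ under every coupling.
\end{theorem}

\begin{remark}\label{farima}
Part (a) covers fractionally integrated noise of order $\mathsf d\in(0,1/4)$, for which $\theta=1/2-2\mathsf d$. If the innovations have all moments, the infimum of the $\gamma>0$ for which an almost sure error $O(t^\gamma)$ is attainable is therefore
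\[
 \frac{\mathsf d}{1-2\mathsf d}\quad\text{if }E\epsilon_0^3\neq0,\qquad\qquad
 \frac{(8\mathsf d-1)_+}{6-16\mathsf d}\quad\text{if }E\epsilon_0^3=0 .
\]
For comparison, the kernel of $D_N$ is at least of order $N^{1-2\beta}$ on $[-N,0]^2$. Hence $\|E(D_N\mid\epsilon_t,t\le0)\|_2$ is at least of order $N^{2\mathsf d}$. So is the $L_2$ distance of $D_N$ from any martingale in the innovation filtration that starts at zero. At $\mathsf d=1/8$ the three exponents are $1/6$, $0$ and $1/4$.
\end{remark}

\begin{remark}
For $\lambda>\theta$ the lower bound on $\alpha$ cannot be dropped from Theorem~\ref{main}. Take standard normal scalar innovations, $\bW=1$ and $\bA_j=N^{-\beta}\mathbf 1(0\le j<N)$. Then (M), (A) and \eqref{B} hold uniformly in $N$, and $\alpha$ is of order $N^{-\theta}$. We always have $D_N\ge-N^{1/2-\theta}$, whereas $\alpha B(N)\le-2N^{1/2-\theta}$ has probability bounded away from zero. On that event $\cC\ge N^{\lambda-\theta}$.
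\end{remark}

\section{Applications}\label{sec:app}

\subsection{Dense projections and shrinkage}
If the operator norms of the $\bA_j$ are $O(\br j^{-\beta})$, then (A) holds for all Euclidean unit vectors $\bv,\bw$. Projection directions therefore need not be sparse. Assumption (A) then also holds for $\bW=d^{-1/2}\mathrm{Id}$. Subject to (B$_\eta$), the average eigenvalue $d^{-1}\operatorname{tr}\widehat{\boldsymbol\Sigma}_n$, which scales the usual shrinkage target, is thus within $\cC d^{-1/2}n^{-1/2-\lambda}$ of a normal variable with standard deviation $\alpha(nd)^{-1/2}$.

\subsection{Change-point analysis}
By Corollary~\ref{cor}, the CUSUM statistic $n^{-1/2}\max_{k\le n}|D_{nk}-(k/n)D_{nn}|$ differs by at most $2\cC n^{-\lambda}$ from the same functional of $\alpha_nB_n$. The exponent matters more for moving sums. For a window of length $h$, the statistic $h^{-1/2}\max_{k\le n-h}|D_{n,k+h}-D_{nk}|$ differs from its Brownian counterpart by at most $2\cC n^{1/2-\lambda}h^{-1/2}$. With a suitable $\lambda$ this tends to zero at a polynomial rate whenever $h\ge n^b$ with $b>1-2\lambda^*$. For Gaussian fractionally integrated noise with $0<\mathsf d\le1/8$, every $b>0$ is allowed.

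\appendix
\section{Proofs}

From here on $p$ denotes a generic order of moments. Besides the inequalities of Burkholder, Rosenthal and Efron--Stein and the gluing of couplings, we use three known results.
\begin{itemize}
\item[(T1)] Kantorovich--Rubinstein duality \citep[Theorem~1.14]{V03}. For two laws with first moments on a complete separable metric space, the least expected distance over all couplings equals the supremum of the difference of the expectations of a bounded $1$-Lipschitz function.
\item[(T2)] \citet{B70}. A multilinear polynomial $P$ of degree at most $k$ in independent random signs satisfies $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$. By Minkowski's inequality this extends to coefficients in a Hilbert space.
\item[(T3)] \citet{Pi86}. For a standard normal vector $Z$ and a smooth function $g$ with $g(Z)$ integrable, $\|g(Z)-Eg(Z)\|_p\le C_p\|\,|\nabla g(Z)|\,\|_p$, where $C_p$ does not depend on the dimension.
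\end{itemize}
We also use the elementary bounds, for $m,\ell\ge1$,
\begin{align}
 \sum_{t\in\Z}(m+|t-s|)^{-a}(\ell+|t-s'|)^{-a}&\le C_a(m+\ell+|s-s'|)^{1-2a},&&1/2<a<1,\label{S1}\\
 \sum_{k\ge1}k^{-a}\br{u-k}^{-2\beta}&\le C_a\br u^{-a},&&0<a<1 .\label{S2}
\end{align}
Moment bounds for series are proved for finite sums and extend by Fatou's lemma.

\begin{proof}[Proof of Lemma~\ref{prep}]
(a) For symmetric square summable kernels,
\begin{equation}\label{cov}
 \Cov\Big(\sum Qz,\sum Q'z\Big)=2\sum_{x\ne y}Q(x,y)Q'(x,y)E\epsilon_x^2E\epsilon_y^2+\sum_xQ(x,x)Q'(x,x)\Var(\epsilon_x^2).
\end{equation}
The Cauchy--Schwarz inequality in each block, (A) and \eqref{S1} give
\[
 |\Gamma_{ij}|\ll\Big(\sum_t\br{i-t}^{-\beta}\br{j-t}^{-\beta}\Big)^2\ll\br{i-j}^{-1-2\theta}.
\]
For time-invariant moments $\Gamma_{ij}$ depends only on $i-j$, so that
\begin{equation}\label{deficit}
 \alpha^2m-\Var(D_{k+m}-D_k)=\sum_j(|j|\wedge m)\Gamma_{0j}=O(m^{1-2\theta}).
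\end{equation}

(b) We have $\|Q[t,s]\|_F\le Km^{-1/2}\sum_{i\in I}\br{i-t}^{-\beta}\br{i-s}^{-\beta}$ and $1-2\beta=-1/2-\theta$. If $t$ and $s$ are both within $2m$ of $N_I$, apply \eqref{S1}. If $|t-N_I|>2m$, use $\br{i-t}^{-\beta}\ll m^{-\beta}u_I(t)$ and the bound $\sum_{i\in I}\br{i-s}^{-\beta}\ll m^{1-\beta}u_I(s)$, which holds for all $s$. The remaining case is symmetric.
\end{proof}

\subsection{Haar coordinates and truncation}
We now work under the assumptions of Theorem~\ref{main}. Since $1/K\le\alpha\ll1$, we may divide $\bW$ by $\alpha$ and assume $\alpha=1$. Put $\kappa=2/(4+\delta)$ and choose $\gamma,\gamma_1$ with
\[
 \max\Big\{\kappa,\frac{1-2\eta}{2+4\eta}\Big\}<\gamma<\gamma_1<\frac12-\lambda .
\]
Define
\begin{equation}\label{par}
 \vartheta=\min\{\eta,\tfrac12-\gamma\},\qquad 4\nu=1+2\vartheta-\frac{1/2-\vartheta}{\gamma},\qquad \varepsilon=\frac{\gamma_1-\gamma}2 .
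\end{equation}
For either value of the minimum we have $0<\nu<1$. Also $\vartheta\le2\theta$ and $\vartheta<1/2-\kappa$. Fix an even integer $q$ with $q\varepsilon>1$ and $q(\gamma-\kappa)>1$. Put $b_t=\br t^\kappa$ and $b_x=b_{t(x)}$.

For an interval $I$ and a kernel $Q$ as in \eqref{defQ} let
\[
 k_I(t,s)=\br{(s-N_I)/m}^{1/4}u_I(s)g_m(t-s).
\]
Since $m\le N_I$ and $\kappa<1/2$,
\begin{equation}\label{bs}
 b_s\ll N_I^\kappa\br{(s-N_I)/m}^{1/2}.
\end{equation}
Hence Lemma~\ref{prep}(b) gives
\begin{equation}\label{K1}
 \|Q[t,s]\|_F\ll\rho_I(t)k_I(t,s),\qquad b_s^{1/2}\|Q[t,s]\|_F\ll N_I^{\kappa/2}\rho_I(t)k_I(t,s).
\end{equation}
Moreover,
\begin{equation}\label{K2}
 \sum_sk_I(t,s)k_I(t',s)\ll(\br{t-t'}\wedge m)^{-2\theta}.
\end{equation}
To see this, bound $g_m(k)$ by $\br k^{-1/2-\theta}+m^{-1/2-\theta}$ and expand. The remaining factor $\br{(s-N_I)/m}^{-1-\theta}$ is at most one and has sum $O(m)$. The product of the two first terms contributes $O(\br{t-t'}^{-2\theta})$ by \eqref{S1}, and each of the other three contributes $O(m^{-2\theta})$.

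Split $\N$ into $\{1\}$ and the intervals $(2^j,2^{j+1}]$, $j\ge0$. On each part take the discrete Haar basis, including the constant function. This gives an orthonormal basis $(h_I)$ of $\ell_2(\N)$. The letter $I$ also stands for the support of $h_I$, a dyadic interval with $m_I$ points on which $|h_I|=m_I^{-1/2}$. Each interval occurs at most twice, and $N_I$ is a multiple of $m_I$. Therefore $\sum_IN_I^{-a}<\infty$ for $a>1$. By \eqref{S2}, for $0<a<1$,
\begin{equation}\label{H}
 \sum_IN_I^{-a}u_I(t)^2\le C_a\sum_{j\ge0}(2^j+|t|)^{-a}\le C_a'\br t^{-a}\log(2\br t).
\end{equation}
Let $F_I=\sum_ih_I(i)\xi_i$, with kernel $Q_I$, and let $F=(F_I)$. We use the norm
\[
 \|X\|_*=\sup_I\omega_I|X_I|,\qquad\omega_I=m_I^{1/2}N_I^{-\gamma_1}.
\]
Bounding the supremum by an $\ell_q$ norm shows, for random $X$ and a number $C$, that
\begin{equation}\label{sup}
 \omega_I\|X_I\|_q\le CN_I^{-\varepsilon}\ \text{ for all }I\quad\Longrightarrow\quad E\|X\|_*\ll C .
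\end{equation}

\begin{lemma}\label{trunc}
There are independent centered variables $\tilde\epsilon_x$ with $\tilde\epsilon_x^2\ll b_x$, $E\tilde\epsilon_x^4\ll1$ and $|E\tilde\epsilon_x^3-E\epsilon_x^3|\ll\br{t(x)}^{-\vartheta}$ such that the statistics built from them satisfy
\[
 E\|F-\tilde F\|_*^2\ll1,\qquad|\Var(\tilde D_{k+m}-\tilde D_k)-m|\ll m^{1-\vartheta}.
\]
\end{lemma}

\begin{proof}
Let $t=t(x)$ and $\epsilon_x^>=\epsilon_x\mathbf 1(\epsilon_x^2>b_t)$. By (M), $E|\epsilon_x^>|^j\le K\br t^{j\kappa/2-1}$ for $1\le j\le4$. With independent random signs $\varsigma_x$ put
\[
 \tilde\epsilon_x=\epsilon_x-\epsilon_x^>+E\epsilon_x^>+\varsigma_x\{E(\epsilon_x^>)^2+(E\epsilon_x^>)^2\}^{1/2}.
\]
This variable has the mean and the variance of $\epsilon_x$. Its last two terms are $O(\br t^{\kappa-1/2})$. Consequently
\[
 \|\tilde\epsilon_x-\epsilon_x\|_2+\|\tilde\epsilon_x^2-\epsilon_x^2\|_2\ll\br t^{\kappa-1/2}\le\br t^{-\vartheta}.
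\]
By Cauchy--Schwarz the third and fourth moments change by $O(\br t^{-\vartheta})$. By \eqref{cov} and Lemma~\ref{prep}(b), the variance of the sum over an interval $I$ with $m$ points changes by at most a multiple of $\sum_tu_I(t)^2\br t^{-\vartheta}\ll m^{1-\vartheta}$.

The differences $z_{xy}-\tilde z_{xy}$ are orthogonal for distinct sets $\{x,y\}$. So \eqref{K1} and \eqref{K2} give $E(F_I-\tilde F_I)^2\ll\sum_t\rho_I(t)^2\br t^{2\kappa-1}$. By \eqref{H},
\[
 \sum_I\omega_I^2E(F_I-\tilde F_I)^2\ll\sum_t\br t^{2\kappa-1-2\gamma_1}\log(2\br t)\ll1.\qedhere
\]
\end{proof}

Up to the end of Lemma~\ref{interp} we use the truncated innovations and omit the tilde. Write $\mu_x=E\epsilon_x^3$. In case (i) we have $\vartheta\le\theta$, and in case (ii) we have $|\mu_x|\ll\br{t(x)}^{-\vartheta}$.

\subsection{Moment estimates}
Let $U_x=1+\epsilon_x^2$, and let $E_x$ integrate out $\epsilon_x$ alone. For a nonnegative array $c$ put
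\[
 [c]=\sum_{x,y}c_{xy}+\sup_xb_x\sum_y(c_{xy}+c_{yx})+\sup_{x,y}b_xb_yc_{xy}.
\]
This quantity can only increase if the entries in each block are added up, so it may be estimated with time indices. The following lemma is in the spirit of \citet{KV00}.

\begin{lemma}\label{mom}
Let $G_{xyy'}$ be a function of $\epsilon_x,\epsilon_y,\epsilon_{y'}$ with values in a Hilbert space, annihilated by each of $E_x,E_y,E_{y'}$. The indices may coincide. Suppose that $|G_{xyy'}|^2\le c_{xyy'}U_xU_y$, and put $c_{xy}=\sum_{y'}c_{xyy'}$. Then $\|\sum G_{xyy'}\|_p^2\ll[c]$ for even $p\le4q$. In particular, $\|\sum H(x,y)z_{xy}\|_p^2\ll[\,|H|^2]$.
\end{lemma}

\begin{proof}
Take an independent copy $\epsilon'$ and let $\mathsf T_x$ exchange $\epsilon_x$ and $\epsilon'_x$. For a term $G$ with index set $S=\{x,y,y'\}$ put $G^\circ=\prod_{x''\in S}(1-\mathsf T_{x''})G$. Then $G=E(G^\circ\mid\epsilon)$. An exchange at an index in $S$ changes the sign of $G^\circ$, and other exchanges leave it unchanged. Hence multiplying each $G^\circ$ by the product over $S$ of independent random signs preserves the joint law. A set $S$ arises from at most six triples. Jensen's inequality and (T2) give
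\[
 \Big\|\sum G\Big\|_p^2\ll\Big\|\sum|G^\circ|^2\Big\|_{p/2}\ll\|P\|_{p/2},\qquad P=\sum_{x,y}c_{xy}\bar U_x\bar U_y,\quad\bar U_x=U_x+U_x' .
\]
The $\bar U_x$ are independent, with $\bar U_x\ll b_x$ and $E\bar U_x^2\ll1$. So the conditional expectation of $P$ given any $p$ or fewer of them is $O([c])$. Expanding $P^{j-1}$ into monomials gives $EP^j\ll[c]\,EP^{j-1}$ for $j\le p/2$, which proves the claim. The special case uses only the terms with $y'=y$.
\end{proof}

By Lemma~\ref{prep}(b), \eqref{bs} and \eqref{K2},
\begin{equation}\label{Qnorm}
 m_I[Q_I^2]\ll m_I+N_I^{2\kappa}.
\end{equation}
With a constant $\Theta\ge1$, to be fixed in Lemma~\ref{stein}(b), put
\[
 w_I=m_I^{1/2}/(\Theta N_I^\gamma).
\]
Let $\cI$ be any finite set of indices with $w_I\ge1$. Up to the end of Lemma~\ref{interp} all indices lie in $\cI$, and no constant depends on $\cI$. Note that $N_I^\kappa\le m_I^{1/2}$ on $\cI$. Fix a total order on $\cI$ such that $J\preceq I$ implies $w_J\ge w_I$. For a pair $I,J$ write
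\[
 \mlo=m_I\wedge m_J,\quad\mhi=m_I\vee m_J,\quad\pi(t)=\rho_I(t)\rho_J(t),\quad\varrho_{IJ}=\sum_t\pi(t),\quad e_{IJ}=\varrho_{IJ}^2(\mhi/\mlo)^{1/2}\mlo^{-2\vartheta}.
\]

\begin{lemma}\label{overlap}
(a) We have $(\mlo+b_t^2)\pi(t)\ll\varrho_{IJ}$. For fixed $0<a<1$ and all $t'$,
\[
 \sum_t\pi(t)(\br{t-t'}\wedge\mlo)^{-a}\ll\varrho_{IJ}\,\mlo^{-a}.
\]
(b) We have $\sum_{J\preceq I}e_{IJ}\ll m_I^{-2\vartheta}$, and hence $\sum_{J\preceq I}\varrho_{IJ}^2\ll1$. If $J\preceq I$ and $m_J<m_I$, then $N_J\le N_I/2$.
\end{lemma}

\begin{proof}
Write $m=m_I$ and $\ell=m_J$.

(a) We have $\rho_I(t)=m^{\beta-1/2}(m+|t-N_I|)^{-\beta}$, and $b_t^2\ll m+|t-N_I|$ by \eqref{bs}. The same holds for $J$. So $\pi(t)\ll\pi(t')$ whenever $|t'-t|\le\mlo+b_t^2$. Summing over these $t'$ proves the first claim. For the second, use the first where $\br{t-t'}\le\mlo$ and the definition of $\varrho_{IJ}$ elsewhere.

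(b) By \eqref{S1},
\begin{equation}\label{rho}
 \varrho_{IJ}^2\ll(\mlo/\mhi)^{1/2+\theta}\br{(N_I-N_J)/\mhi}^{-1-2\theta}.
\end{equation}
Thus the indices $J$ of a given length $\ell\ge m$ contribute $O((m/\ell)^\theta m^{-2\vartheta})$. Now let $\ell\le m/2$. Since $w_J\ge w_I$ and $1/(2\gamma)\ge1/(1-2\vartheta)\ge1+2\vartheta$,
\[
 N_J\le N_I(\ell/m)^{1+2\vartheta}\le N_I/2 .
\]
There are at most $2(N_I/m)(\ell/m)^{2\vartheta}$ such $J$, and each has $e_{IJ}\ll(\ell/m)^\theta(N_I/m)^{-1}\ell^{-2\vartheta}$. They contribute $O((\ell/m)^\theta m^{-2\vartheta})$. Sum over dyadic $\ell$.
\end{proof}

We next introduce the Stein coupling. With $S_{xI}=\sum_{y\ne x}Q_I(x,y)\epsilon_y$ define vectors $\psi_x,\chi_x\in\R^{\cI}$ by
\[
 \psi_{xI}=\epsilon_xS_{xI}+Q_I(x,x)z_{xx},\qquad\chi_{xI}=2\epsilon_xS_{xI}+Q_I(x,x)z_{xx}.
\]
Then
\begin{equation}\label{coupling}
 F=\sum_x\psi_x\ \text{ in }L_2,\qquad E_x\psi_x=0,\qquad F-\chi_x\text{ does not depend on }\epsilon_x .
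\end{equation}
Put
\[
 \phi_{xI}=|\psi_{xI}|+|\chi_{xI}|,\qquad R_x^2=\sum_Iw_I^2\phi_{xI}^2,\qquad\tau_{IJ}=\sum_x\psi_{xI}\chi_{xJ},
\]
and let $T_{II}=\tau_{II}-1$ and $T_{IJ}=\tau_{IJ}+\tau_{JI}$ for $J\prec I$.

\begin{lemma}\label{stein}
(a) $\|\sum_x\phi_{xI}\phi_{xJ}\|_{2q}\ll\varrho_{IJ}$.

(b) One can choose $\Theta\ll1$ such that $\sum_xE(R_x^{2q}e^{4q^2R_x^2})\ll1$.

(c) $T_{IJ}=M_{IJ}+M'_{IJ}$, where $M,M'$ are functions of the innovations with
\[
 \Big\|\Big(\sum_{J\preceq I}M_{IJ}^2\Big)^{1/2}\Big\|_q\ll m_I^{-\vartheta},\qquad
 \Big\|\Big(\sum_{J\preceq I}(M'_{IJ})^2\Big)^{1/2}\Big\|_q\ll w_I^{-1}.
\]
\end{lemma}

\begin{proof}
Write $m=m_I$.

(a) We have $2\phi_{xI}\phi_{xJ}\le(\rho_J/\rho_I)\phi_{xI}^2+(\rho_I/\rho_J)\phi_{xJ}^2$, with the ratios evaluated at $t(x)$. By symmetry it suffices to treat the first term. The vectors $((\rho_J/\rho_I)^{1/2}\psi_{xI})_x$ and $((\rho_J/\rho_I)^{1/2}\chi_{xI})_x$ are $\ell_2$-valued quadratic forms. Their squared coefficients have block sums $c_{ts}\ll\pi(t)u_I(s)^2g_m(t-s)^2$. Now
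\[
 \sum_su_I(s)^2g_m(t-s)^2\ll1,\qquad b_su_I(s)^2g_m(t-s)^2\ll b_t\br{t-s}^{-1-2\theta}+1 .
\]
For the second bound use $b_s\le b_t+\br{t-s}^\kappa$ if $\br{t-s}\le m$, and \eqref{bs} otherwise. Hence $[c]\ll\varrho_{IJ}+\sup_tb_t^2\pi(t)\ll\varrho_{IJ}$. Apply Lemma~\ref{mom} with $p=4q$.

(b) Put $\varpi_x^2=b_x\sum_yb_y\sum_Iw_I^2Q_I(x,y)^2$. By \eqref{K1}, \eqref{K2} and \eqref{H},
\begin{equation}\label{varpi}
 \sum_{x:\,t(x)=t}\varpi_x^2\ll\Theta^{-2}b_t\sum_IN_I^{\kappa-2\gamma}u_I(t)^2\ll\Theta^{-2}\br t^{\kappa-\gamma}.
\end{equation}
Since $\epsilon_y^2\ll b_y$, symmetrization and (T2) with $k=1$, applied to $(w_IS_{xI})_I$, give $\|R_x\|_p\ll\sqrt p\,\varpi_x$ for all $p\ge2$. The constants in these two bounds depend on neither $p$ nor $\Theta$. So we can fix $\Theta\ll1$ with $Ee^{8q^2R_x^2}\le2$ for all $x$. By Cauchy--Schwarz the sum in (b) is then at most a multiple of $\sum_x\varpi_x^{2q}\ll\sum_t\br t^{-q(\gamma-\kappa)}\ll1$.

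(c) Put $\bar\tau_{IJ}=\sum_xE_x(\psi_{xI}\chi_{xJ})$. Let $M'$ collect the contribution of $\tau-\bar\tau$ to $T$, and let $M$ collect those of $\bar\tau-E\tau$ and $E\tau-\mathrm{Id}$.

\emph{The term $\tau-\bar\tau$.} Let $\bQ(x,y)=(Q_J(x,y))_{J\preceq I}$. By the choice of the order and \eqref{varpi},
\begin{equation}\label{boldQ}
 b_x\sum_yb_y|\bQ(x,y)|^2\le\varpi_x^2w_I^{-2}\ll w_I^{-2}.
\end{equation}
The vector $(\tau_{IJ}-\bar\tau_{IJ})_{J\preceq I}$ equals
\[
 \sum_{x,y,y'}(2-\mathbf 1_{x=y'})\,Q_I(x,y)\,\bQ(x,y')\,(1-E_x)(z_{xy}z_{xy'}).
\]
For $\tau_{JI}$ the first factor is $2-\mathbf 1_{x=y}$ instead. The random factor is annihilated by $E_x,E_y,E_{y'}$ unless $y=y'\ne x$. In that case it equals $z_{xx}z_{yy}+z_{xx}E\epsilon_y^2$, and we set the second summand aside. All remaining random factors have squares $O(b_xb_{y'}U_xU_y)$. By \eqref{boldQ}, Lemma~\ref{mom} applies with $c\ll w_I^{-2}Q_I^2$, and $[Q_I^2]\ll1$ by \eqref{Qnorm}.

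The part set aside has the form $\sum_x\bu_xz_{xx}$. By Cauchy--Schwarz and \eqref{boldQ}, $|\bu_x|^2\ll w_I^{-2}\sum_yQ_I(x,y)^2$. Here Lemma~\ref{mom} applies with $[c]\ll w_I^{-2}(1+\sup_tb_t^2\rho_I(t)^2)\ll w_I^{-2}$. This proves the bound for $M'$.

\emph{The term $\bar\tau-E\tau$.} We show that $\|\bar\tau_{IJ}-E\tau_{IJ}\|_q^2\ll e_{IJ}$ for all $I,J$. This suffices by Minkowski's inequality and Lemma~\ref{overlap}(b). Up to an additive constant,
\begin{equation}\label{taubar}
 \bar\tau_{IJ}=2\sum_x(E\epsilon_x^2)S_{xI}S_{xJ}+\sum_x\mu_x\{S_{xI}Q_J(x,x)+2Q_I(x,x)S_{xJ}\}.
\end{equation}
The first sum is a quadratic form with some kernel $H$. Put $\hat H(s,s')=\sum_t\pi(t)k_I(t,s)k_J(t,s')$. By \eqref{K1},
\[
 \|H[s,s']\|_F\ll\hat H(s,s'),\qquad b_sb_{s'}\|H[s,s']\|_F^2\ll(\mlo\,\mhi)^{1/2}\hat H(s,s')^2 .
\]
By \eqref{K2}, Lemma~\ref{overlap}(a) and $2\vartheta\le4\theta$,
\[
 \sum_{s,s'}\hat H(s,s')^2\ll\sum_{t,t'}\pi(t)\pi(t')(\br{t-t'}\wedge\mlo)^{-2\vartheta}\ll\varrho_{IJ}^2\mlo^{-2\vartheta}.
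\]
A common shift of all arguments by at most $\mlo$ changes $\pi,k_I,k_J$, and hence $\hat H$, by a bounded factor. So every row sum and column sum of $\hat H^2$ is at most $O(1/\mlo)$ times the total sum. Therefore $[H^2]\ll e_{IJ}$, and Lemma~\ref{mom} applies.

The skewness enters through the second sum in \eqref{taubar}. By symmetry we need only treat $\sum_x\mu_xS_{xI}Q_J(x,x)=\sum_yH_1(y)\epsilon_y$. By Rosenthal's inequality its squared $L_q$ norm is at most a multiple of
\begin{equation}\label{ros}
 \sum_yH_1(y)^2+\sup_yb_yH_1(y)^2 .
\end{equation}
Put $\hat H_1(s)=\sum_t\pi(t)k_I(t,s)$. As before, $\sum_s\hat H_1(s)^2\ll\varrho_{IJ}^2\mlo^{-2\theta}$, and each term is $O(1/\mlo)$ times the sum. Since $\|Q_J[t,t]\|_F\ll\rho_J(t)$, \eqref{K1} bounds the supremum in \eqref{ros} by a multiple of
\[
 \mhi^{1/2}\sup_s\hat H_1(s)^2\ll\varrho_{IJ}^2(\mhi/\mlo)^{1/2}\mlo^{-1/2-2\theta}\le e_{IJ}.
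\]
The last step uses $\vartheta<1/2$ and $\vartheta\le2\theta$. In case (i) the sum in \eqref{ros} is $O(\varrho_{IJ}^2\mlo^{-2\theta})$, which suffices because $\vartheta\le\theta$. In case (ii), Minkowski's inequality, \eqref{K2} and Lemma~\ref{overlap}(a) bound it by a multiple of $(\sum_t\pi(t)\br t^{-\vartheta})^2\ll\varrho_{IJ}^2\mlo^{-2\vartheta}$.

\emph{The term $E\tau-\mathrm{Id}$.} By \eqref{coupling}, $E\tau_{IJ}=EF_IF_J=h_J\cdot\Gamma h_I$. Put $a_i=\sum_{j\in\Z}\Gamma_{ij}$. Then $(\Gamma h_I)(i)-a_ih_I(i)=\sum_k\Gamma_{i,i+k}\{h_I(i+k)-h_I(i)\}$. By Lemma~\ref{prep}(a) this sequence has $\ell_2$ norm at most a multiple of
\[
 \sum_k\br k^{-1-\vartheta}\{1\wedge(|k|/m)\}^{1/2}\ll m^{-\vartheta}.
\]
By Bessel's inequality it remains to consider $\sum_i(a_i-1)h_I(i)h_J(i)$. For an interval $I'\subset\N$ with $m'$ points, Lemmas~\ref{trunc} and~\ref{prep}(a) give
\[
 \sum_{i\in I'}(a_i-1)=\Var\Big(\sum_{i\in I'}\xi_i\Big)-m'+\sum_{i\in I',\,j\notin I'}\Gamma_{ij}=O((m')^{1-\vartheta}).
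\]
All points of $I$ exceed $N_I/2$. So if $J\preceq I$ meets $I$, then $J\supseteq I$ by Lemma~\ref{overlap}(b). In that case $h_Ih_J$ is constant on each half of $I$, and the sum in question is $O((m\,m_J)^{-1/2}m^{1-\vartheta})$. The squares of these bounds add up to $O(m^{-2\vartheta})$.
\end{proof}

\subsection{The coupling}
Let $\varphi(u)=\min\{u,u^\nu\}$. This function is concave and increasing, so $\varphi(\|X-X'\|_*)$ is a metric on $\R^{\cI}$.

\begin{lemma}\label{interp}
The vector $F=(F_I)_{I\in\cI}$ can be coupled with a standard normal vector $G$ so that $E\varphi(\|F-G\|_*)\ll1$.
\end{lemma}

\begin{proof}
By (T1) and mollification it suffices to show that $|Ef(F)-Ef(G)|\ll1$ for smooth bounded $f$ with bounded derivatives and $|f(X)-f(X')|\le\varphi(\|X-X'\|_*)$. Let $Z$ be an independent standard normal vector. For $s\in[0,1]$ put
\[
 X=X_s=aF+\sigma Z,\qquad a=\sqrt{1-s},\qquad\sigma=\operatorname{diag}(\sigma_I),\qquad\sigma_I^2=s+w_I^{-2}.
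\]
The laws of $X_0$ and $X_1$ are those of $F$ and $G$ perturbed by $(Z_I/w_I)_I$. This perturbation has expected norm $O(1)$ by \eqref{sup}. So it remains to bound the integral over $(0,1)$ of the derivative of $Ef(X_s)$. By Gaussian integration by parts and \eqref{coupling},
\begin{equation}\label{der1}
 -2\frac{d}{ds}Ef(X)=\sum_xa^{-1}E\,\psi_x\cdot\{\nabla f(X)-\nabla f(X-a\chi_x)\}-\sum_IE\,\partial_If(X)\frac{Z_I}{\sigma_I}.
\end{equation}

\emph{Step 1: a triangular representation.} For $\zeta\in[0,1]$ let $\Pi=\Pi_{I,\zeta}$ be the diagonal matrix with entry $1$ at $J\prec I$, $\zeta$ at $I$, and $0$ at $J\succ I$. As $I$ runs through $\cI$ and $\zeta$ through $[0,1]$, these matrices form a path from $0$ to the identity. Differentiate $a^{-1}\Pi\psi_x\cdot\{\nabla f(X)-\nabla f(X-a\Pi\chi_x)\}$ along this path. The term with index $x$ in \eqref{der1} then becomes the expectation of
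\begin{equation}\label{tele}
 \sum_I\int_0^1\!\!\int_0^1\big\{\psi_{xI}\,\Pi\chi_x\cdot\nabla\partial_If(X-\zeta'a\Pi\chi_x)+\chi_{xI}\,\Pi\psi_x\cdot\nabla\partial_If(X-a\Pi\chi_x)\big\}\,d\zeta'\,d\zeta .
\end{equation}
For vectors $\bu,\bv$ that are functions of the innovations put
\[
 \Lambda(\bv)=e^{-\bv\cdot Z-|\bv|^2/2},\qquad\Psi(\bu,\bv)=\bu\cdot(Z+\bv)\,\Lambda(\bv),\qquad\Psi_0(\bu,\bv)=\Psi(\bu,\bv)-\bu\cdot Z .
\]
Let $E_Z$ integrate over $Z$. A shift of the normal density gives $E_Zg(X-\sigma\bv)=E_Zg(X)\Lambda(\bv)$ for $g=\partial_If$. Differentiating in $\bv$ yields
\[
 E_Z\,\sigma\bu\cdot\nabla g(X-\sigma\bv)=E_Z\,g(X)\Psi(\bu,\bv).
\]
Insert this in \eqref{tele} and split $\Psi=\bu\cdot Z+\Psi_0$. Summed over $x$, the linear parts give $\sum_{J\prec I}(\tau_{IJ}+\tau_{JI})Z_J/\sigma_J+\tau_{II}Z_I/\sigma_I$. Thus
\begin{equation}\label{der2}
 -2\frac d{ds}Ef(X)=\sum_IE\,\partial_If(X)\Big\{\sum_{J\preceq I}T_{IJ}\frac{Z_J}{\sigma_J}+V_I\Big\},
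\end{equation}
where, with $\bar\psi_x=\sigma^{-1}\Pi\psi_x$ and $\bar\chi_x=\sigma^{-1}\Pi\chi_x$,
\[
 V_I=\int_0^1\!\!\int_0^1\sum_x\big\{\psi_{xI}\Psi_0(\bar\chi_x,\zeta'a\bar\chi_x)+\chi_{xI}\Psi_0(\bar\psi_x,a\bar\chi_x)\big\}\,d\zeta'\,d\zeta .
\]
The series converge absolutely in $L_1$ by Lemma~\ref{stein}(a) and (b).

\emph{Step 2: the remainder.} Fix $I,\zeta,\zeta'$. For $J\preceq I$ we have $w_J\sigma_J=(1+sw_J^2)^{1/2}\ge w_I\sigma_I\ge1$. Hence
\begin{equation}\label{small}
 |\bar\psi_x|,\ |\bar\chi_x|\le R_x/(w_I\sigma_I)\le R_x .
\end{equation}
H\"older's inequality gives $(E_Z|\Psi(\bu,\bv)|^{2q})^{1/(2q)}\ll|\bu|e^{2q|\bv|^2}$. Since $\Lambda(\bv)-1=-\int_0^1\Psi(\bv,t\bv)\,dt$, the same bound with $\bu=\bv$ holds for $\Lambda(\bv)-1$. Let $\Omega_x$ be the sum of $|\Lambda(\bv)-1|+|\Psi(\bu,\bv)|$ over the two pairs $(\bu,\bv)$ that occur with index $x$ in $V_I$. By \eqref{small} and Lemma~\ref{stein}(b),
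\[
 \big\|\sup_x\Omega_x\big\|_{2q}\le\Big(\sum_xE\Omega_x^{2q}\Big)^{1/(2q)}\ll(w_I\sigma_I)^{-1}.
\]
We have $E_Z\Psi_0=0$ and $\nabla_Z\Psi_0(\bu,\bv)=(\Lambda(\bv)-1)\bu-\Psi(\bu,\bv)\bv$. So the derivative of the integrand of $V_I$ with respect to $Z_J$ vanishes for $J\succ I$. For $J\preceq I$ its modulus is at most $\sigma_J^{-1}(\sup_x\Omega_x)\sum_x\phi_{xI}\phi_{xJ}$. Apply (T3) given the innovations, and then the inequalities of Minkowski and H\"older. With $\sigma_J^2\ge s$ and Lemmas~\ref{stein}(a) and~\ref{overlap}(b) we obtain
\begin{equation}\label{V}
 \|V_I\|_q\ll s^{-1/2}(w_I\sigma_I)^{-1}\Big(\sum_{J\preceq I}\varrho_{IJ}^2\Big)^{1/2}\ll s^{-1/2}(w_I\sigma_I)^{-1}.
\end{equation}

\emph{Step 3: terms controlled by the gradient of $f$.} Call $I$ \emph{long} if $m_I^{1/2-\vartheta}>N_I^\gamma$. Let $V'_I$ be the expression in braces in \eqref{der2}, with the terms $M_{IJ}$ removed if $I$ is long. If $I$ is not long, then $m_I^{-\vartheta}\le w_I^{-1}$. Since $\sigma_I^2\le2$, Lemma~\ref{stein}(c) shows that $V'_I$ satisfies the bound \eqref{V} as well. Moreover $\sigma_I^2\ge s+1/N_I\ge s^{1-2\varepsilon}N_I^{-2\varepsilon}$ and $\omega_I/w_I=\Theta N_I^{-2\varepsilon}$. Hence $\omega_I\|V'_I\|_q\ll s^{\varepsilon-1}N_I^{-\varepsilon}$. The function $f$ is $1$-Lipschitz for $\|\cdot\|_*$, so \eqref{sup} gives
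\[
 |E\,\nabla f(X)\cdot V'|\le E\|V'\|_*\ll s^{\varepsilon-1}.
\]
This is integrable over $(0,1)$.

\emph{Step 4: terms controlled by the oscillation of $f$.} Let $\cG_m$ be the set of long indices with $m_I=m$. They satisfy $N_I<m^{(1/2-\vartheta)/\gamma}$, so by \eqref{par}
\[
 \#\cG_m\le2m^{2\vartheta-4\nu}\le2m .
\]
After one more integration by parts, the removed terms with $I\in\cG_m$ contribute $Ef(X)\Xi_m$ to \eqref{der2}, where
\[
 \Xi_m=\sum_{I\in\cG_m}\sum_{J\preceq I}M_{IJ}\frac{Z_IZ_J-\mathbf 1_{I=J}}{\sigma_I\sigma_J}.
\]
The summands are orthogonal. Since $\sigma_I^2\ge s+1/m$, Lemma~\ref{stein}(c) gives
\[
 \|\Xi_m\|_2\ll m^{-2\nu}s^{-1/2}(s+1/m)^{-1/2}.
\]
Let $X^{(m)}$ be $X$ with $Z_I$ replaced by zero for $I\in\cG_m$. Integrating over these $Z_I$ first shows that $Ef(X^{(m)})\Xi_m=0$. Also, by Jensen's inequality,
\[
 E|f(X)-f(X^{(m)})|^2\le\Big(\sum_{I\in\cG_m}\omega_I^2\sigma_I^2\Big)^{\nu}\ll m^{2\nu}.
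\]
Therefore $\int_0^1|Ef(X)\Xi_m|\,ds\ll m^{-\nu}\log(2m)$, which is summable over dyadic $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We restore the tilde. Let $\cI$ increase to $\{I:w_I\ge1\}$. Extend each coupling of Lemma~\ref{interp} to a coupling of the full sequence $\tilde F$ with an i.i.d.\ standard normal sequence $G$. The marginals are fixed, so a subsequence of these couplings converges weakly in the product topology. The bound of Lemma~\ref{interp} passes to the limit on each finite set of indices by lower semicontinuity. By monotone convergence it holds on $\{I:w_I\ge1\}$.

If $w_I<1$, then $m_I\ll N_I^{2\gamma}$. Lemma~\ref{mom} and \eqref{Qnorm} then give $\omega_I(\|\tilde F_I\|_q+\|G_I\|_q)\ll N_I^{-2\varepsilon}$. By \eqref{sup} these indices contribute $O(1)$ under any coupling. Gluing with the coupling of Lemma~\ref{trunc}, we obtain $G$ on an extension of the original space with
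\[
 E\|F-G\|_*^\nu\le1+E\varphi(\|F-G\|_*)\ll1 .
\]
The variables $\sum_IG_Ih_I(i)$, $i\in\N$, are i.i.d.\ standard normal. Complete their partial sums to a Brownian motion $B$ by independent bridges. Then
\[
 D_k-B(k)=\sum_I(F_I-G_I)\sum_{i\le k}h_I(i).
\]
The inner sum has modulus at most $m_I^{1/2}$. It vanishes unless $I$ contains $k$, or $h_I$ is one of the constant functions and $N_I\le k$. There are $O(\log(2k))$ such indices, all with $N_I\le2k$. Hence
\[
 |D_k-B(k)|\ll\|F-G\|_*\,k^{\gamma_1}\log(2k)\ll\|F-G\|_*\,k^{1/2-\lambda}.
\]
Finally, $\sup_{t>0}t^{\lambda-1/2}|B(t)-B(\lfloor t\rfloor)|$ has all moments because $0<\lambda<1/2$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{multi}]
The coordinates of $\bV^{-1/2}\bD_t$ are again statistics \eqref{defD} that satisfy (A), with a larger $K$. So we may assume $\bV=\mathrm{Id}$. Let an index $I$ now consist of a Haar function and a coordinate in $\{1,\dots,L\}$. Each interval then occurs at most $2L$ times. The estimates above use the kernels only through Lemma~\ref{prep}(b), except for the variance bound in Lemma~\ref{trunc} and the bound for $E\tau-\mathrm{Id}$. These two rest on \eqref{cov}, which covers covariances of different forms. In the second, $\Gamma_{ij}$ and $a_i$ become $L\times L$ matrices and $a_i-1$ becomes $a_i-\mathrm{Id}$, and the same bounds hold entry by entry.
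\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\cC_n$ be the variable of Theorem~\ref{main} for the $n$th model. With a single uniform variable $U$, realize $\cC_n$ as the $(1-U)$-quantile of its law. Then draw the $n$th series and $B_n$ from their conditional law given $\cC_n$. By Markov's inequality, $\cC_n\le\cC=(K'/U)^{1/\nu}$ for all $n$.
\end{proof}

\subsection{The lower bounds}
\begin{proof}[Proof of Theorem~\ref{lower}]
(a) In this proof constants may depend on the model. Choose $m=m_N\to\infty$ with $m^{1+2\eta}=o(N)$ and $r_N=o(m^{1/2-\eta})$. This is possible by the assumption on $r_N$. Put $L=\lfloor N/m\rfloor$, so that $L^{-1}=o(m^{-2\eta})$. For $1\le k\le L$ let
\[
 S_k=m^{-1/2}(D_{km}-D_{(k-1)m}),\qquad Z_k=\alpha m^{-1/2}\{B(km)-B((k-1)m)\}.
\]
Let $\mu=E\epsilon_0^3$. Put $j=3$ if $\mu\ne0$ and $j=2$ if $\mu=0$. We first show that, for large $m$,
\begin{equation}\label{gap}
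 |ES_1^j-EZ_1^j|\gg m^{-\eta}.
\end{equation}
All terms in \eqref{cov} are nonnegative. Keeping those with distinct times in $[-2i,-i]$ gives $\Gamma_{0i}\gg i^{2-4\beta}=i^{-1-2\theta}$ for $i\ge1$. So $\alpha>0$, and \eqref{deficit} proves \eqref{gap} for $j=2$.

For $j=3$ let $Q_{st}\ge0$ be the kernel of $S_1$. With all sums taken over distinct indices,
\begin{align*}
 ES_1^3={}&E(\epsilon_0^2-1)^3\sum Q_{tt}^3+6\mu^2\sum Q_{ss}Q_{st}Q_{tt}+12\Var(\epsilon_0^2)\sum Q_{tt}Q_{st}^2\\
 &+4\mu^2\sum Q_{st}^3+8\sum Q_{st}Q_{tu}Q_{us}.
\end{align*}
The first term is $O(m^{-1/2})$ by Lemma~\ref{prep}(b), and the others are nonnegative. For $1\le s,t\le m/2$ we have $Q_{tt}\gg m^{-1/2}$ and $Q_{st}\gg m^{1/2-2\beta}=m^{-1-\theta}$. So the second term is at least of order $m^{-\theta}$. Since $\theta<1/2$ and $EZ_1^3=0$, this proves \eqref{gap}.

Next we bound the variance of $\sum_kS_k^j$. Let $v_k(t)$ be the norm of row $t$ of the kernel of $S_k$. Let $\rho_k$ be the function $\rho_I$ for $I=((k-1)m,km]$. By Lemma~\ref{prep}(b),
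\[
 v_k(t)\ll m^{-1/2}\mathbf 1(|t-km|\le2m)+m^{-\theta}\rho_k(t).
\]
Let $S_k^{(t)}$ be $S_k$ with $\epsilon_t$ replaced by an independent copy. Burkholder's inequality and $E\epsilon_0^{12}<\infty$ give $\|S_k\|_6\ll1$ and $\|S_k-S_k^{(t)}\|_6\ll v_k(t)$. By H\"older's inequality, $\|S_k^j-(S_k^{(t)})^j\|_2\ll v_k(t)$. The Efron--Stein inequality and \eqref{S1} now yield
\[
 \Var\Big(\sum_kS_k^j\Big)\ll\sum_t\Big(\sum_kv_k(t)\Big)^2\ll L+m^{-2\theta}\sum_{k,k'}\br{k-k'}^{-1/2-\theta}\ll L+m^{-2\theta}L^{3/2}.
\]
Because $\eta\le2\theta$, this is $o(L^2m^{-2\eta})$. The same holds for the variance of $\sum_kZ_k^j$. By stationarity, under every coupling,
\begin{equation}\label{lln}
 \frac1L\sum_k(S_k^j-Z_k^j)=ES_1^j-EZ_1^j+o_P(m^{-\eta}).
\end{equation}
On the event in the theorem, $\max_k|S_k-Z_k|\le2r_Nm^{-1/2}=o(m^{-\eta})$. There the left side of \eqref{lln} has modulus at most $o(m^{-\eta})L^{-1}\sum_k(1+Z_k^2)=o_P(m^{-\eta})$. By \eqref{gap} the probability of the event tends to zero.

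(b) Since $E|\epsilon_0|^{2/\gamma}=\infty$, the Borel--Cantelli lemma gives $\limsup_kk^{-\gamma}|\epsilon_k^2-1|=\infty$ a.s. But $D_k-D_{k-1}=\epsilon_k^2-1$, whereas $B(k)-B(k-1)=O(\sqrt{\log k})$ a.s.
\end{proof}

\end{document}
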